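# Discretization in Semi-Infinite Programming: A short proof of the convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Still's error estimates for the discretization of a semi-infinite program with mesh-size $d$. Let the objective be Lipschitz and let the Mangasarian–Fromovitz condition hold at a strict local minimizer of order $p\in\{1,2\}$. Suppose the discrete solutions converge to this minimizer and their objective values do not exceed its value. The error is then $O(d^{1/p})$ if the constraint is Lipschitz in the index. It is $O(d^{2/p})$ if the data are twice continuously differentiable in the index, the index set is regular, and the grid covers each of its faces. The proof needs no Lagrange multipliers. For variable index sets, with linear independence at the active indices, one further step gives the same rates without the reduction approach.

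**Keywords:** Semi-infinite programming, discretization error, feasible directions, variable index sets.

**Mathematics Subject Classification:** 90C34, 90C31, 65K05.

## 1 Introduction

Given a non-empty compact set $Y\subset\mathbb R^m$ and real-valued functions $f,g$, consider the semi-infinite program

$$\text{SIP:}\quad \min\ f(x)\qquad\text{s.t.}\quad x\in F=\{x\in\mathbb R^n\mid g(x,y)\le0,\ y\in Y\}.$$

Keeping only the constraints indexed by a finite grid $Y_d\subset Y$ gives

$$\text{SIP}(Y_d):\quad \min\ f(x)\qquad\text{s.t.}\quad x\in F(Y_d)=\{x\in\mathbb R^n\mid g(x,y)\le0,\ y\in Y_d\}.$$

The mesh-size $d>0$ bounds the Euclidean distance from any point of $Y$ to $Y_d$. The question is how fast solutions $x_d$ of SIP$(Y_d)$ approach a local minimizer $\bar x$ of SIP as $d\to0$.

The first answers concern linear Chebyshev approximation. Under the Haar condition and for Lipschitz data the error is $O(d)$ (see Cheney [2]). Dunham [3] obtained $O(d^2)$ for smooth data on an interval whose endpoints belong to the grid.

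Still [10] extended these estimates to nonlinear problems. Call $\bar x\in F$ a *strict local minimizer of order* $p\in\{1,2\}$ if, for some $q>0$,

$$f(x)-f(\bar x)\ge q\,\|x-\bar x\|^p\qquad\text{for all }x\in F\text{ near }\bar x. \tag{1}$$

Suppose that $f$ is Lipschitz, that the Mangasarian–Fromovitz constraint qualification (MFCQ) holds at $\bar x$, and that $x_d\to\bar x$ with $f(x_d)\le f(\bar x)$. Still's main result is that

$$\|x_d-\bar x\|=O(d^{\gamma/p}),\qquad f(\bar x)-f(x_d)=O(d^\gamma).$$

Here $\gamma=1$ if $g$ is Lipschitz in $y$. One has $\gamma=2$ if $g$ is $C^2$ in $y$, the set $Y$ is described by $C^2$ inequalities satisfying MFCQ, and the grid has mesh-size $d$ on every face of $Y$. See Shapiro [9] for a survey covering discretization, and Seidel and Küfer [8] for the different question of rates for adaptive grids.

The only proof of the case $\gamma=2$ known to us is the one in [10]. It applies the Kuhn–Tucker theorem to the lower level problem, proves a uniform bound on the multipliers, and expands the Lagrangian. A further lemma restores feasibility by treating nearly active and other indices separately. For variable index sets it also invokes the local reduction to a finite program, which rests on the implicit function theorem, strict complementarity and a second order condition.

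We replace the multiplier argument by a test of a single feasible direction (Lemma 1). We also evaluate the lower level problem *after* shifting $x_d$ towards $F$. One convergent sequence of indices then suffices, and no estimate uniform over $Y$ or splitting of $Y$ is needed. For variable index sets, a solution of one linear system takes the place of the reduction. Beyond linear algebra, we use only compactness, the mean value theorem and Taylor's formula.

**Remark :** The condition on the faces, the shift of $x_d$ along an MFCQ vector and the concluding use of (1) are taken from [10]. Tilting a direction by an MFCQ vector is a classical device (cf. [7]). Lemma 1 can be viewed as a primal substitute for Still's Lagrangian estimate together with Gauvin's multiplier bound [4]. Moving parameter and variable jointly, as in Section 4, is familiar from sensitivity analysis [5], [1], and first order theory for variable index sets without reduction was developed in [6]. None of these results is used in the proofs.

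Section 2 explains the idea and fixes the setting. Section 3 proves the rates for SIP, and Section 4 those for variable index sets.

## 2 Illustrative examples

Let $Y\subset\mathbb R^2$ be the unit disc, described by $v(y)=\frac12(\|y\|^2-1)\le0$, and let a smooth function $h$ attain its maximum over $Y$ at $e=(1,0)$. Take a grid point $\hat y$ on the circle with $\|\hat y-e\|=d$. If the chord from $\hat y$ to $e$ is continued beyond $e$, it leaves the disc, but only with slope

$$Dv(e)(e-\hat y)=d^2/2 .$$

With $\eta=(-1,0)$, the slightly tilted direction $w=e-\hat y+d^2\eta$ therefore points into $Y$. Since $h$ cannot increase along $w$, we get $Dh(e)(e-\hat y)\le-d^2Dh(e)\eta$, and so $h(e)-h(\hat y)=O(d^2)$. This is all that lies behind the quadratic rate.

As in [10], convergence of the discrete solutions is assumed. The parameter $d$ runs through a set of positive numbers accumulating at $0$.

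**A1 :** $\bar x$ is a local minimizer of SIP, and the points $x_d\in F(Y_d)$ satisfy $x_d\to\bar x$ and $f(x_d)\le f(\bar x)$.

Because $\bar x\in F(Y_d)$, the inequality holds whenever $x_d$ solves SIP$(Y_d)$ on a neighborhood that contains $\bar x$. The term "local solution" in [10] has to be read in this way. The inequality is used there (it is stated before Corollary 1), and the theorem is false for arbitrary local solutions. To see this, take $g\equiv-1$ and

$$f(x)=|x|^p\big(2+\sin(5\log|x|)\big),\qquad f(0)=0 .$$

Then $f$ is Lipschitz near $\bar x=0$ and satisfies (1). Its derivative changes sign infinitely often as $x\downarrow0$, so its local minimizers accumulate at $0$. They are local solutions of every SIP$(Y_d)$, and $x_d$ can be chosen among them to converge arbitrarily slowly.

For $\gamma=1$ we also list the Lipschitz condition in $y$ explicitly. It enters [10] through Lemma 1 of that paper, and it cannot be omitted. For the problem of minimizing $x$ subject to $-\sqrt y-x\le0$, $y\in[0,1]$, we have $\bar x=0$ and $p=1$, but the grid $\{d,2d,\dots,1\}$ gives $x_d=-\sqrt d$.

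## 3 Rate of convergence

Let $U$ be an open neighborhood of $\bar x$, and let $Y_0(\bar x)=\{y\in Y\mid g(\bar x,y)=0\}$ be the set of active indices. The assumptions are numbered as in [10]. As usual, smoothness in $y$ refers to an open set $V\supset Y$.

**A2 :** $Y=\{y\in\mathbb R^m\mid v_i(y)\le0,\ i\in I\}$ with $I$ finite and $v_i\in C^2(V)$, and $g,D_yg,D_y^2g$ are continuous on $U\times V$. Writing $I(y)=\{i\in I\mid v_i(y)=0\}$, for each $\bar y\in Y_0(\bar x)$ there is a vector $\eta$ with $Dv_i(\bar y)\eta<0$, $i\in I(\bar y)$.

**A3 :** For each $y\in Y$ there is $\hat y\in Y_d$ with $\|\hat y-y\|\le d$ and $I(y)\subset I(\hat y)$.

**A4 :** $g$ and $D_xg$ are continuous on $U\times Y$, and there is $\xi\in\mathbb R^n$ with $D_xg(\bar x,\bar y)\xi\le-1$ for all $\bar y\in Y_0(\bar x)$.

A3 restates the requirement of [10] that the grid have mesh-size $d$ on each face $\{y'\in Y\mid v_i(y')=0,\ i\in I(y)\}$, $y\in Y$. In A2 we ask for MFCQ only at the active indices, whereas [10] asks for it on all of $Y$.

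The following lemma is the general form of the argument for the disc.

**Lemma 1** *Let $y$ maximize a function $h$ on $Y=\{v_i\le0,\ i\in I\}$, where $I$ is finite and $h,v_i$ are differentiable at $y$. Let $Dv_i(y)\eta<-1$ for $i\in I(y)$, and let $\hat y\in Y$ satisfy $I(y)\subset I(\hat y)$. Suppose that $r>0$ and*

$$|\psi(\hat y)-\psi(y)-D\psi(y)(\hat y-y)|\le r\qquad\text{for }\psi=h\text{ and }\psi=v_i,\ i\in I(y). \tag{2}$$

*Then $h(y)-h(\hat y)\le r\,(1-Dh(y)\eta)$.*

PROOF : Put $w=y-\hat y+r\eta$. For $i\in I(y)$ we have $v_i(y)=v_i(\hat y)=0$, so (2) gives $Dv_i(y)w\le r+rDv_i(y)\eta<0$. Hence $y+sw\in Y$ for small $s>0$, and maximality gives $Dh(y)w\le0$. By (2) again,

$$h(y)-h(\hat y)\le r+Dh(y)(y-\hat y)\le r-rDh(y)\eta .\qquad\square$$

The next theorem contains Corollary 1 and Theorem 2 of [10].

**Theorem 1** *Let A1 and A4 hold, and let $f$ be Lipschitz near $\bar x$ with constant $L_f$. Assume one of the following.*

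*(a) $\gamma=1$, and $|g(x,y)-g(x,\hat y)|\le L\|y-\hat y\|$ for all $x\in U$ and $y,\hat y\in Y$.*

*(b) $\gamma=2$, and A2 and A3 hold.*

*Then $0\le f(\bar x)-f(x_d)=O(d^\gamma)$. If $\bar x$ is a strict local minimizer of order $p\in\{1,2\}$, then also $\|x_d-\bar x\|=O(d^{\gamma/p})$.*

PROOF : We claim that, for some $\rho>0$,

$$\hat x_d:=x_d+\rho d^\gamma\xi\in F\qquad\text{for all small }d. \tag{3}$$

Otherwise, for each $k\in\mathbb N$ there is $d_k<k^{-2}$ such that, with $x_k:=x_{d_k}$ and $t_k:=kd_k^\gamma$, the point $z_k:=x_k+t_k\xi$ is not in $F$. Note that $t_k\to0$ and $z_k\to\bar x$.

Let $y_k$ maximize $g(z_k,\cdot)$ on $Y$, so that $g(z_k,y_k)>0$. Along a subsequence $y_k\to\bar y$, and $\bar y\in Y_0(\bar x)$ because $\bar x$ is feasible. Choose $\hat y_k\in Y_{d_k}$ within distance $d_k$ of $y_k$, according to A3 in case (b). Since $\hat y_k\to\bar y$, the mean value theorem and A4 give, for large $k$,

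$$g(z_k,\hat y_k)\le g(x_k,\hat y_k)-t_k/2\le-t_k/2 .$$

Consequently

$$g(z_k,y_k)-g(z_k,\hat y_k)>\tfrac12\,k\,d_k^\gamma . \tag{4}$$

In case (a) the left side is at most $Ld_k$, a contradiction. In case (b), scale the vector in A2 so that $Dv_i(\bar y)\eta<-1$, $i\in I(\bar y)$. For large $k$, continuity gives $I(y_k)\subset I(\bar y)$ and $Dv_i(y_k)\eta<-1$, $i\in I(y_k)$. The second derivatives in $y$ are bounded near $(\bar x,\bar y)$. So, by Taylor's formula, (2) holds for $h=g(z_k,\cdot)$ and the points $y_k,\hat y_k$ with $r=Md_k^2$, where $M>0$ does not depend on $k$. By Lemma 1 the left side of (4) is at most

$$Md_k^2\,\big(1-D_yg(z_k,y_k)\eta\big)=O(d_k^2),$$

again a contradiction. This proves (3).

Now apply (1) at $\hat x_d$, taking $q=0$ if $\bar x$ is only assumed to be a local minimizer. For small $d$,

$$q\|\hat x_d-\bar x\|^p+\big(f(\bar x)-f(x_d)\big)\le f(\hat x_d)-f(x_d)\le L_f\,\rho\,\|\xi\|\,d^\gamma . \tag{5}$$

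Both terms on the left are non-negative, so both are $O(d^\gamma)$. For $q>0$ it follows that

$$\|x_d-\bar x\|\le\|\hat x_d-\bar x\|+\rho\|\xi\|d^\gamma=O(d^{\gamma/p}).\qquad\square$$

**Remark :** The proof bypasses the bound $\max_{y\in Y}g(x_d,y)\le Cd^2$ of [10, Theorem 1], but yields it under A1–A3 as well. If the bound failed for every $C$, we would obtain (4) with $\gamma=2$ and $z_k=x_k$, and the same application of Lemma 1 would give a contradiction.

**Remark :** The inequality $f(x_d)\le f(\bar x)$ is used only after (5). Without it, for instance for inexact solutions, (5) still gives, for a strict minimizer of order $p$,

$$\|x_d-\bar x\|^p=O\big(d^\gamma+\max\{f(x_d)-f(\bar x),0\}\big).$$

## 4 Semi-infinite problems with variable index sets

We turn to the generalized problem

$$\text{GSIP:}\quad \min\ f(x)\qquad\text{s.t.}\quad x\in F=\{x\in\mathbb R^n\mid g(x,y)\le0,\ y\in Y(x)\},$$

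where $Y(x)=\{y\in\mathbb R^m\mid v_i(x,y)\le0,\ i\in I\}$ and $I$ is finite. Throughout this section, the sets $Y(x)$, $x\in U$, lie in a fixed compact set $C_0$, and $g,v_i$ are $C^1$ on $U\times V$ for an open set $V\supset C_0$.

For $x\in U$, the grid $Y_d(x)\subset Y(x)$ is a finite set that comes within distance $d$ of each point of $Y(x)$. The set $F(Y_d)$ is defined by the constraints $g(x,y)\le0$, $y\in Y_d(x)$. We write $I(x,y)=\{i\in I\mid v_i(x,y)=0\}$ and $Y_0(\bar x)=\{y\in Y(\bar x)\mid g(\bar x,y)=0\}$.

**A1$_G$ :** A1 holds for GSIP and these sets $F(Y_d)$.

**A2$_G$ :** $D_y^2g$ and $D_y^2v_i$ exist and are continuous on $U\times V$.

**A3$_G$ :** For each $x\in U$ and $y\in Y(x)$ there is $\hat y\in Y_d(x)$ with $\|\hat y-y\|\le d$ and $I(x,y)\subset I(x,\hat y)$.

**A4$_G$ :** There is $\xi\in\mathbb R^n$ such that, for each $\bar y\in Y_0(\bar x)$, the gradients $D_yv_i(\bar x,\bar y)$, $i\in I(\bar x,\bar y)$, are linearly independent and, with suitable $\mu_i\ge0$,

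$$D_yg=\sum_{i\in I(\bar x,\bar y)}\mu_iD_yv_i,\qquad\Big(D_xg-\sum_{i\in I(\bar x,\bar y)}\mu_iD_xv_i\Big)\xi\le-1\qquad\text{at }(\bar x,\bar y). \tag{6}$$

A4$_G$ is what remains of the hypotheses A$_{\rm red}$ and MFCQ$_G$ of [10] when strict complementarity and the second order condition are deleted. The next theorem therefore contains [10, Theorem 4].

**Theorem 2** *Let A1$_G$ and A4$_G$ hold, and let $f$ be Lipschitz near $\bar x$. Take (a) $\gamma=1$, or (b) $\gamma=2$ if A2$_G$ and A3$_G$ hold as well. Then $0\le f(\bar x)-f(x_d)=O(d^\gamma)$. If $\bar x$ is a strict local minimizer of order $p\in\{1,2\}$, then also $\|x_d-\bar x\|=O(d^{\gamma/p})$.*

PROOF : It suffices to prove (3), since (5) then applies unchanged. Suppose (3) fails for every $\rho$, and define $d_k,x_k,t_k$ and $z_k\notin F$ as before. There are $u_k\in Y(z_k)$ with $g(z_k,u_k)>0$, and along a subsequence $u_k\to\bar u\in Y_0(\bar x)$.

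The additional step is to carry $u_k$ back to $Y(x_k)$. Let $\mu_i$ be the numbers in (6) for $\bar u$, and fix $\varepsilon>0$ with $\varepsilon\sum_i\mu_i<\frac12$. By linear independence there is $\zeta\in\mathbb R^m$ such that, at $(\bar x,\bar u)$,

$$D_xv_i\,\xi+D_yv_i\,\zeta=\varepsilon,\quad i\in I(\bar x,\bar u).$$

By (6), at the same point,

$$D_xg\,\xi+D_yg\,\zeta\le-1+\varepsilon\sum_i\mu_i<-\tfrac12 .$$

Move from $(z_k,u_k)$ by $-t_k(\xi,\zeta)$ to $(x_k,u_k-t_k\zeta)$. These segments shrink to $(\bar x,\bar u)$. So, for large $k$, the functions $v_i$ with $i\in I(\bar x,\bar u)$ decrease along them, the other $v_i$ stay negative, and $g$ increases by more than $t_k/2$. Thus

$$u_k-t_k\zeta\in Y(x_k),\qquad g(x_k,u_k-t_k\zeta)>t_k/2 .$$

Let $y_k$ maximize $g(x_k,\cdot)$ on the compact set $Y(x_k)$. Then $g(x_k,y_k)>t_k/2$, and along a further subsequence $y_k\to\bar y\in Y_0(\bar x)$. Choose $\hat y_k\in Y_{d_k}(x_k)$ within distance $d_k$ of $y_k$, according to A3$_G$ in case (b). Since $g(x_k,\hat y_k)\le0$,

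$$g(x_k,y_k)-g(x_k,\hat y_k)>\tfrac12\,k\,d_k^\gamma . \tag{7}$$

In case (a) the left side is $O(d_k)$, because $g$ is $C^1$ near $(\bar x,\bar y)$. In case (b), linear independence provides $\eta$ with $D_yv_i(\bar x,\bar y)\eta=-2$, $i\in I(\bar x,\bar y)$. For large $k$ we have $I(x_k,y_k)\subset I(\bar x,\bar y)$ and $D_yv_i(x_k,y_k)\eta<-1$ for these indices. By A2$_G$, Lemma 1 applies to $g(x_k,\cdot)$ and $v_i(x_k,\cdot)$ with $r=Md_k^2$ for a fixed $M>0$, so the left side is $O(d_k^2)$. In both cases (7) is impossible for large $k$. $\square$

**Remark :** Theorem 2 allows infinitely many active indices, which the reduction approach excludes. For example, take $f(x)=-x$, $g(x,y)=\|y\|^2-1$ and $Y(x)=\{y\in\mathbb R^2\mid\|y\|^2-x\le0\}$. At $\bar x=1$ the whole unit circle is active, and A4$_G$ holds with $\mu=1$ and $\xi=-1$.

## References

[1] Bonnans J.F., Shapiro A., *Perturbation Analysis of Optimization Problems*, Springer, New York, (2000).

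[2] Cheney E.W., *Introduction to Approximation Theory*, 2nd edition, Chelsea, New York, (1982).

[3] Dunham C.B., *Efficiency of Chebyshev approximation on finite subsets*, J. Assoc. Comp. Mach. 21, 311-313, (1974).

[4] Gauvin J., *A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming*, Math. Programming 12, 136-138, (1977).

[5] Gauvin J., Dubeau F., *Differential properties of the marginal function in mathematical programming*, Math. Programming Study 19, 101-119, (1982).

[6] Jongen H.Th., Rückmann J.-J., Stein O., *Generalized semi-infinite optimization: A first order optimality condition and examples*, Math. Programming 83, 145-158, (1998).

[7] Mangasarian O.L., Fromovitz S., *The Fritz John necessary optimality conditions in the presence of equality and inequality constraints*, J. Math. Anal. Appl. 17, 37-47, (1967).

[8] Seidel T., Küfer K.-H., *An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence*, arXiv:1910.13798, (2019).

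[9] Shapiro A., *Semi-infinite programming, duality, discretization and optimality conditions*, Optimization 58, 133-161, (2009).

[10] Still G., *Discretization in semi-infinite programming: the rate of convergence*, Math. Programming 91, 53-69, (2001).
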